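# An Elementary Proof of Selection Consistency for the Adaptive Dantzig Selector in Censored Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Li, Dicker, and Zhao (2014) states that the adaptive Dantzig selector, applied to Buckley-James imputed responses with suitable tuning rates, selects the true model, so that refitting reproduces the oracle estimator. We give an elementary proof that covers every root-n consistent initial estimator and needs no expansion of the estimated survival function. We assume a fixed number of bounded covariates with a nonsingular limiting Gram matrix, bounded censoring densities, and a Lipschitz error density with finite variance. The imputation integral ends at the largest residual. This endpoint and the finite variance are not explicit in the original statement, and neither can simply be omitted. As in the original, the normal limit of the oracle estimator itself is quoted from Lai and Ying (1991).

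*Key words and phrases:* Buckley-James imputation, censored linear regression, Dantzig selector, martingale, oracle property.

## 1. Introduction

Survival studies often record many covariates, of which few affect the outcome. The Dantzig selector (Candès and Tao (2007)) suits such data because it needs only an estimating equation, and Buckley and James (1979) supplied one for the censored linear model. Johnson (2009) imputed the censored responses once, at an initial estimate, and then applied a LASSO penalty. Li, Dicker, and Zhao (2014), hereafter LDZ, combined that imputation with the adaptive Dantzig selector of Dicker (2011). Their main theorem consists of an explicit solution, selection consistency, and the oracle property (their Proposition 2, Corollary 1, and Proposition 3).

The difficulty lies in the imputed responses. They are dependent, they are discontinuous in the initial estimate, and they involve the unstable upper tail of a survival estimate. Lai and Ying (1991) dealt with the tail by modifying the estimator, while Ying (1993) developed approximations over the whole line for rank statistics. Working under Ying's conditions, LDZ start from an almost sure expansion of the survival estimate, jointly in time and in the parameter, with a Wiener process term. They then compare the imputed responses with the unobserved ones.

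Selection requires only the order of magnitude of the centered score, and we obtain it without any expansion. First, the score is a weighted sum of the terms of a scalar linear recursion. Second, at the true parameter that recursion is driven by a martingale. Third, moving the parameter by $O(n^{-1/2})$ reorders only close pairs of residuals, whose effect is bounded by two expectations. The tail needs no separate treatment, because the risk sets have sizes $n,\dots,1$ and $\sum r^{-2}<2$. The only tool beyond elementary calculation is Lenglart's inequality for counting process martingales.

Several ideas are borrowed. We read imputation as redistribution of mass to the right (Efron (1967)). The link between the Buckley-James score and weighted log-rank statistics is due to Ritov (1990), and martingale control of a survival estimate up to the last observation follows Gill (1983). The primal-dual pair below is that of LDZ. For uniqueness of Dantzig solutions, which we do not need, see Dicker and Lin (2013).

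Section 2 gives the procedure and the conditions, Section 3 states the results, and Section 4 discusses the conditions. All proofs are in the supplement that follows.

## 2. The Model and the Adaptive Dantzig Selector

### 2.1. Imputation and selection

Let $Y_i=X_i'\beta_0+\epsilon_i$ for $i=1,\dots,n$, where $\beta_0\in\mathbb R^p$ and $p$ is fixed, and let $A=\{j:\beta_{0j}\ne0\}$. We observe $X_i$, $Y_i^*=Y_i\wedge C_i$, and $\delta_i=I(Y_i\le C_i)$. Given the design matrix $X$, all the $\epsilon_i$ and $C_i$ are independent, and the $\epsilon_i$ have distribution function $F=1-S$.

Put $e_i(\beta)=Y_i^*-X_i'\beta$ and $\tau(\beta)=\max_i e_i(\beta)$. The survival estimate and the imputed responses are

$$
\hat S(t,\beta)=\exp\Big[-\sum_{i:\,e_i(\beta)\le t}\frac{\delta_i}{\#\{j:e_j(\beta)\ge e_i(\beta)\}}\Big],
$$

$$
\hat Y_i(\beta)=Y_i^*+(1-\delta_i)\int_{e_i(\beta)}^{\tau(\beta)}\frac{\hat S(t,\beta)}{\hat S(e_i(\beta),\beta)}\,dt. \tag{2.1}
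$$

LDZ write the upper limit as $\infty$. Since $\hat S$ is a positive constant beyond $\tau(\beta)$, that integral diverges, so we follow the usual convention of placing the remaining mass at the largest residual.

Let $\hat\beta^{(0)}$ be any estimator with $\hat\beta^{(0)}-\beta_0=O_P(n^{-1/2})$. Write $\hat Y=\hat Y(\hat\beta^{(0)})$ and $P_n=I_n-\mathbf 1\mathbf 1'/n$. For positive, possibly data-dependent $\lambda,w_1,\dots,w_p$, the selector solves

$$
\text{minimize }\sum_j w_j|\beta_j|\quad\text{subject to}\quad |X_{\cdot j}'P_n(\hat Y-X\beta)|\le\lambda w_j,\quad j=1,\dots,p. \tag{2.2}
$$

With $W=\operatorname{diag}(w_1,\dots,w_p)$ and $Z=P_nXW^{-1}$, the dual problem is to maximize $\mu'Z'\hat Y-\lambda\|\mu\|_1$ subject to $\|Z'Z\mu\|_\infty\le1$.

### 2.2. Regularity conditions

We assume throughout that, for a constant $B$:

- **(C1)** $\|X_i\|_2\le B$ for all $i$, and $X'P_nX/n$ converges in probability to a positive definite matrix.
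- **(C2)** $F$ has a Lipschitz density $f$ and finite variance.
- **(C3)** Given $X$, each $C_i$ has a density bounded by $B$.

Apart from finite variance, these follow from the hypotheses of LDZ, which include conditions 1–4 of Ying (1993); see also Satten et al. (2026, Appendix A.3). Section 4 shows that the theorem can fail when the variance is infinite. We need neither finite Fisher information nor a continuously differentiable hazard.

## 3. Theoretical Results

### 3.1. The size of the imputed score

The Buckley-James score is $U(\beta)=X'P_n\{\hat Y(\beta)-X\beta\}$. We study one coordinate at a time. Let $x_i$ be that coordinate of $X_i-\bar X$, so that $|x_i|\le2B$ and $\sum_i x_i=0$.

We drop the argument $\beta$ when it equals $\beta_0$. Let $R(t)=\#\{j:e_j\ge t\}$ and $R_i=R(e_i)$, and let $\bar x(t)$ be the average of the $x_j$ with $e_j\ge t$. Define

$$
\xi_i=\delta_i\{x_i-\bar x(e_i)\},\qquad D(t)=\sum_{i:\,e_i\le t}\xi_i\frac{\hat S(t)}{\hat S(e_i)},\qquad m(t)=\int_t^\infty\frac{S(s)}{S(t)}\,ds,
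$$

the last for $S(t)>0$. Both of the following lemmas involve only the residuals at $\beta_0$.

**Lemma 1.** *We have*

$$
\sup_{t\le\tau}\Big|\log\frac{S(t)}{\hat S(t)}\Big|=O_P(1),\qquad \sup_{t\le\tau}m(t)|D(t)|=O_P(\sqrt n),\qquad \int_{-\infty}^\tau D(t)\,dt=O_P(\sqrt n).
$$

Fix $K>0$ and put $\eta=BK/\sqrt n$. Write $j\sim k$ if $|e_j-e_k|\le2\eta$, and let $Q_k$ be the number of censored subjects $j$ with $j\sim k$.

**Lemma 2.** *We have*

$$
\Phi_1:=\sum_k\delta_k\sum_{j\sim k}R_j^{-2}=O_P(1),\qquad \Phi_2:=\sum_k\delta_k\,m(e_k)\frac{1+Q_k}{R_k}=O_P(\sqrt n).
$$

A pathwise comparison carries these bounds to all nearby parameters at once.

**Proposition 1.** *Under (C1)–(C3), for every $K>0$,*

$$
\sup_{\|\beta-\beta_0\|_2\le K/\sqrt n}\|U(\beta)\|_\infty=O_P(\sqrt n).
$$

*Consequently $X'P_n(\hat Y-X\beta_0)=O_P(\sqrt n)$.*

### 3.2. Consistency of selection

**Proposition 2.** *Assume (C1)–(C3), and suppose that*

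$$
\lambda w_j/\sqrt n\xrightarrow{P}\infty\quad(j\notin A),\qquad \lambda w_j=O_P(\sqrt n)\quad(j\in A). \tag{3.1}
$$

*With probability tending to one, both of the following hold.*

*(a) The vectors that vanish off $A$ and satisfy*

$$
\hat\mu_A=(Z_A'Z_A)^{-1}\operatorname{sgn}(\beta_0)_A,\qquad
\beta^\circ_A=(X_A'P_nX_A)^{-1}\{X_A'P_n\hat Y-\lambda W_{A,A}\operatorname{sgn}(\hat\mu)_A\}
$$

*solve the dual problem and (2.2), respectively.*

*(b) Every solution $\hat\beta$ of (2.2) has $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)$, and hence has support $A$.*

### 3.3. The oracle property

For $T\subset\{1,\dots,p\}$, let $\hat\beta^{(0,T)}$ be the Buckley-James estimate based on $X_T$, extended by zero off $T$. Any fixed version may be used, with any fixed rule for choosing among approximate roots.

The oracle estimator $\hat\beta^{(0,A)}$ involves no selection. Lai and Ying (1991) proved, for their tail-modified version and under their regularity conditions, that

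$$
\sqrt n\big(\hat\beta_A^{(0,A)}-\beta_{0,A}\big)\to N(0,\Sigma) \tag{3.2}
$$

in distribution. Here $\Sigma$ is the sandwich covariance $\Omega^{-1}\Lambda\Omega^{-1}$ that LDZ quote in their Proposition 3. We do not reprove (3.2), and use it only to identify the limit in the second assertion below.

**Proposition 3.** *Under the conditions of Proposition 2, let $T$ be the support of any solution of (2.2). Then $P(\hat\beta^{(0,T)}=\hat\beta^{(0,A)})\to1$. Whenever the oracle estimator satisfies (3.2), we also have $\sqrt n(\hat\beta_A^{(0,T)}-\beta_{0,A})\to N(0,\Sigma)$.*

## 4. Discussion

Finite variance cannot be relaxed to a finite mean. Take $p=1$, $\beta_0=0$, $X_i=(-1)^i$, symmetric $3/2$-stable errors, and $C_i$ uniform on $[i,i+1]$. The errors have a finite mean and a smooth positive density with bounded derivative and finite Fisher information. The choice $\lambda w_1=n^{3/5}$ satisfies (3.1).

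Since $\sum_iP(\epsilon_i>i)<\infty$, with positive probability no observation is ever censored. On that event, zero is feasible in (2.2) only if $|\sum_i x_i\epsilon_i|\le n^{3/5}$. The sum is stable with scale of order $n^{2/3}$, so the probability of this inequality tends to zero. Thus selection consistency fails.

Like the theory of LDZ, our argument keeps $p$ fixed. It places no restriction on the relative supports of the error and censoring distributions, and it allows the censoring distribution to vary with the subject and the covariates.

## Supplement: Proofs

In S1–S3 we condition on $X$. The letter $c$ denotes constants that depend only on $B$, $K$, $p$, and $F$, so the bounds also hold unconditionally. The $e_i$ are almost surely distinct, and hence the $R_i$ are a permutation of $1,\dots,n$. We use

$$
\sum_iR_i^{-2}<2,\qquad E\sum_i\delta_im(e_i)^2\le n\int m^2\,dF\le n\operatorname{var}(\epsilon_1). \tag{S.1}
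$$

The last inequality is classical (Hall and Wellner (1981)). It holds because $S(t)\operatorname{var}(\epsilon_1\mid\epsilon_1>t)$ is nonnegative, has derivative $-m^2f$, and tends to $\operatorname{var}(\epsilon_1)$ as $t\to-\infty$.

### S1. Proof of Lemma 1

Let $H=-\log S$. The processes $M_i(t)=\delta_iI(e_i\le t)-H(t\wedge e_i)$ are the usual orthogonal martingales, with $\langle M_i\rangle(t)=H(t\wedge e_i)$. Lenglart's inequality (see Andersen et al. (1993, Chapter II)) says that a locally square integrable martingale $M$ starting at zero satisfies

$$
P(\sup|M|>a)\le b/a^2+P(\langle M\rangle_\infty>b),\qquad a,b>0.
$$

Thus $\langle M\rangle_\infty=O_P(a_n^2)$ implies $\sup|M|=O_P(a_n)$. Consider the following martingales, stopped at $\tau$:

$$
V(t)=\log\frac{S(t)}{\hat S(t)}=\sum_i\int_{-\infty}^t\frac{dM_i}{R},\qquad L(t)=\sum_{i:\,e_i\le t}\xi_i=\sum_i\int_{-\infty}^t(x_i-\bar x)\,dM_i.
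$$

By (S.1), $E\langle V\rangle_\infty=E\sum_i\delta_iR_i^{-2}<2$ and $E\int m^2\,d\langle L\rangle\le cn$. Hence $\sup|V|=O_P(1)$, which is the first claim.

Next put $L^*(t)=\int_{-\infty}^t m(s)e^{V(s-)+1/R(s)}\,dL(s)$. Its integrand is predictable and at most $O_P(1)\,m$, so $\sup|L^*|=O_P(\sqrt n)$. The function $J(t)=\int_t^\infty S$ is nonincreasing, and $L^*$ jumps by $J(e_i)\xi_i/\hat S(e_i)$ at $e_i$. Summation by parts gives

$$
m(t)|D(t)|=e^{-V(t)}\Big|\int_{-\infty}^t\frac{J(t)}{J(s)}\,dL^*(s)\Big|\le2e^{-V(t)}\sup|L^*|,
$$

which proves the second claim.

Finally, $dm=m\,dH-dt$, and the step function $D$ jumps by $\xi_i-(1-e^{-1/R_i})D(e_i-)$ at each uncensored $e_i$. Integrating $d(mD)$ over $(-\infty,\tau]$ yields

$$
\begin{aligned}
\int_{-\infty}^\tau D\,dt={}&\int m\,dL-\int m(t)D(t-)\,dV(t)-m(\tau)D(\tau)\\
&+\sum_i\delta_im(e_i)D(e_i-)\big(e^{-1/R_i}-1+R_i^{-1}\big).
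\end{aligned}
$$

Both stochastic integrals have predictable variation $O_P(n)$. The other two terms total at most $3\sup_{t\le\tau}m|D|$ in absolute value, because $|e^{-1/R_i}-1+R_i^{-1}|\le R_i^{-2}$. This proves the third claim. ∎

### S2. Proof of Lemma 2

By (S.1), the terms with $j=k$ in $\Phi_1$ sum to less than 2. By (S.1) and the Cauchy-Schwarz inequality, $\sum_k\delta_km(e_k)/R_k=O_P(\sqrt n)$. It remains to treat pairs $j\ne k$.

Let $g(t)=\sum_iP(C_i-X_i'\beta_0\ge t)$ and $r(t)=ER(t)=S(t)g(t)$. Condition on subjects $j$ and $k$, and let $i$ be either of them. Then $R_i\ge1+N$, where $N$ is a sum of independent indicators with mean at least $r(e_i)-2$. Therefore

$$
E(R_i^{-2}\mid\text{subjects }j,k)\le2E\int_0^1u(1-u)^N\,du\le2\int_0^1ue^{-u\{r(e_i)-2\}}\,du\le\frac{c}{\{1+r(e_i)\}^2}. \tag{S.2}
$$

Since $f$ is Lipschitz, $S(t)\ge\int_0^\infty\{f(t)-cu\}_+\,du$, and so $f\le c\sqrt S$. The uncensored residuals have total intensity $fg$. This is at most $c\sqrt{nr}$, and by (C3) it is Lipschitz with constant $cn$. The expected number of them within $2\eta$ of $t$ is thus at most $c\sqrt{1+r(t)}$. By (S.2) and independence, the pairs in $\Phi_1$ contribute an expectation of at most

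$$
c\sum_jE\{1+r(e_j)\}^{-3/2}=c\int_0^n(1+y)^{-3/2}\,dy\le2c.
$$

The censored residuals have total intensity at most $nBS$. The expected number of them within $2\eta$ of $t$ is at most

$$
4\eta nB\,S(t-2\eta)\le c\sqrt n\,\{S(t)+\eta f(t)+\eta^2\}\le c\sqrt n\,\{S(t)+1/n\}.
$$

By (S.2) and Jensen's inequality, the pairs in $\Phi_2$ contribute an expectation of at most

$$
c\sqrt n\int m\,\frac{(S+1/n)g}{1+r}\,dF\le c\sqrt n\int m\,dF,
$$

where we used $g\le n$. The last integral is finite by (S.1). ∎

### S3. Proof of Proposition 1

Let $\|\beta-\beta_0\|_2\le K/\sqrt n$, so that $|e_i(\beta)-e_i|\le\eta$ for every $i$. All bounds below are uniform in $\beta$. If every subject is censored, all imputed residuals equal $\tau(\beta)$ and $U(\beta)=0$.

Otherwise, label the uncensored subjects $1,\dots,\nu$ so that $e_1<\dots<e_\nu$. Let $t_1\le\dots\le t_\nu$ be their residuals at $\beta$, sorted afresh. Sorting preserves the bound, so $|t_k-e_k|\le\eta$. Put

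$$
\tilde R_k=\#\{j:e_j(\beta)\ge t_k\},\qquad\tilde q_k=e^{-1/\tilde R_k},\qquad q_k=e^{-1/R_k}.
$$

Let $\Delta_k=e_{k+1}-e_k$ for $k<\nu$, and let $\Delta_\nu=\tau-e_\nu$.

*Step 1: the recursion.* For $0\le k\le\nu$, define

$$
\pi_{ik}=I(k<i)\quad(i\le\nu),\qquad\pi_{ik}=\prod_{l\le k:\ t_l>e_i(\beta)}\tilde q_l\quad(i>\nu).
$$

By (2.1), the imputed residual of a censored subject $i$ is the mean of the distribution with mass $\pi_{i,k-1}-\pi_{ik}$ at $t_k$ and mass $\pi_{i\nu}$ at $\tau(\beta)$. Moving these points to $e_k$ and $\tau$ shows that it is within $\eta$ of $e_1+\sum_{k=1}^\nu\pi_{ik}\Delta_k$. The same holds for an uncensored subject, for whom this expression equals $e_i$. As $\sum_ix_i=0$, the chosen coordinate of $U(\beta)$ is

$$
-\sum_{k=1}^\nu\tilde D_k\Delta_k+O(\sqrt n),\qquad\text{where }\tilde D_k=-\sum_ix_i\pi_{ik}. \tag{S.3}
$$

Let $\mathcal I_k=\{k,\dots,\nu\}\cup\{i>\nu:e_i(\beta)\ge t_k\}$. From the definition,

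$$
\pi_{ik}=\tilde q_k\pi_{i,k-1}+(1-\tilde q_k)I(i\in\mathcal I_k)-I(i=k).
$$

Set $\tilde\xi_k=x_k-(1-\tilde q_k)\sum_{i\in\mathcal I_k}x_i$ and $D_k=D(e_k)$. Then

$$
\tilde D_k=\tilde q_k\tilde D_{k-1}+\tilde\xi_k,\qquad D_k=q_kD_{k-1}+\xi_k,\qquad\tilde D_0=D_0=0.
$$

Subtracting the two recursions and solving, we obtain

$$
\sum_k\tilde D_k\Delta_k=\int_{-\infty}^\tau D\,dt+\sum_k\tilde m_k\big\{(\tilde q_k-q_k)D_{k-1}+\tilde\xi_k-\xi_k\big\}, \tag{S.4}
$$

where $\tilde m_k=\sum_{l\ge k}\tilde q_{k+1}\cdots\tilde q_l\,\Delta_l$.

*Step 2: the coefficients.* Both $R_k$ and $\tilde R_k$ lie between $R(e_k+2\eta)$ and $R(e_k-2\eta)$. Thus each integer $h$ with $R_k\wedge\tilde R_k<h\le R_k\vee\tilde R_k$ equals $R_j$ for some $j\sim k$. Summing $1/(h-1)-1/h\le2/h^2$ over these $h$ gives

$$
\sum_k|\tilde q_k-q_k|\le\sum_k|\tilde R_k^{-1}-R_k^{-1}|\le2\Phi_1. \tag{S.5}
$$

By (S.5) and the two lemmas, uniformly in $k$,

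$$
\tilde m_k\le e^{2\Phi_1}\int_{e_k}^\tau\frac{\hat S(t)}{\hat S(e_k)}\,dt\le O_P(1)\,m(e_k). \tag{S.6}
$$

Almost surely, no $\beta$ makes $p+2$ uncensored residuals coincide. Such a tie would place $p+2$ errors in a fixed subspace of dimension at most $p+1$. Hence $0\le\tilde R_k-|\mathcal I_k|\le p$.

The sets $\mathcal I_k$ and $\{j:e_j\ge e_k\}$ differ only in censored subjects $j\sim k$, so $|\tilde R_k-R_k|\le p+Q_k$. Using $|1-\tilde q_k-\tilde R_k^{-1}|\le\tilde R_k^{-2}$ and $R_k/\tilde R_k\le1+|\tilde R_k-R_k|$, we find

$$
|\tilde\xi_k-\xi_k|\le\frac{cQ_k}{R_k}+c\tilde R_k\Big|1-\tilde q_k-\frac1{R_k}\Big|\le c\,\frac{1+Q_k}{R_k}. \tag{S.7}
$$

*Step 3: conclusion.* By (S.5)–(S.7), the absolute value of (S.4) is at most

$$
\Big|\int_{-\infty}^\tau D\,dt\Big|+O_P(1)\Big\{\Phi_1\sup_{t\le\tau}m(t)|D(t)|+\Phi_2\Big\}.
$$

This does not involve $\beta$, and it is $O_P(\sqrt n)$ by the two lemmas. With (S.3), the uniform bound follows. The second assertion follows because $K$ is arbitrary and

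$$
X'P_n(\hat Y-X\beta_0)=U(\hat\beta^{(0)})+X'P_nX(\hat\beta^{(0)}-\beta_0).\qquad∎
$$

### S4. Proof of Proposition 2

Put $G=X'P_nX/n$, $b=X'P_n\hat Y/n$, and $a_j=\lambda w_j/n$. Problem (2.2) minimizes $\sum_ja_j|\beta_j|$ subject to $|(b-G\beta)_j|\le a_j$. Proposition 1 gives $b-G\beta_0=O_P(n^{-1/2})$.

If $\beta$ vanishes off $A$ and meets the constraints indexed by $A$, then

$$
\beta_A-\beta_{0,A}=G_{A,A}^{-1}\{(b-G\beta_0)_A-(b-G\beta)_A\}=O_P(n^{-1/2}), \tag{S.8}
$$

uniformly in $\beta$. With probability tending to one, all such vectors therefore have the signs of $\beta_0$.

Let $\theta=\lambda W^{-1}\hat\mu$. The definitions of $\hat\mu$ and $\beta^\circ$ say that

$$
(G\theta)_j=a_j\operatorname{sgn}(\beta_{0j}),\qquad(b-G\beta^\circ)_j=a_j\operatorname{sgn}(\theta_j)\qquad(j\in A).
$$

Thus $\theta=O_P(n^{-1/2})$, and (S.8) applies to $\beta^\circ$. By (3.1), with probability tending to one, we also have $|(G\theta)_j|<a_j$ and $|(b-G\beta^\circ)_j|<a_j$ for all $j\notin A$. Work on these events, where $\beta^\circ$ is feasible. For every $\beta$,

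$$
\sum_ja_j|\beta_j|-\Big(\theta'b-\sum_ja_j|\theta_j|\Big)=\sum_j\{a_j|\beta_j|-(G\theta)_j\beta_j\}+\sum_j\{a_j|\theta_j|-\theta_j(b-G\beta)_j\}.
$$

The left side is $\lambda/n$ times the duality gap between $\beta$ and $\hat\mu$. The vector $\hat\mu$ is dual feasible, because $(Z'Z\hat\mu)_j=(G\theta)_j/a_j$. Every term in braces is nonnegative for feasible $\beta$ and vanishes at $\beta^\circ$. This proves (a).

Any other solution must also make every term vanish. For $j\notin A$, the strict inequality $|(G\theta)_j|<a_j$ then forces $\beta_j=0$. Hence (S.8) applies, and (b) follows. ∎

### S5. Proof of Proposition 3

On the event $T=A$, the two estimators apply the same rule to the same data and are equal. This event has probability tending to one by Proposition 2(b). Sequences that agree with probability tending to one have the same limit law. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer, New York.

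Buckley, J. and James, I. (1979). Linear regression with censored data. *Biometrika* **66**, 429–436.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

Dicker, L. (2011). Work on the adaptive Dantzig selector, as cited in Li, Dicker and Zhao (2014).

Dicker, L. and Lin, X. (2013). Parallelism, uniqueness, and large-sample asymptotics for the Dantzig selector. *Canad. J. Statist.* **41**, 23–35.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **4**, 831–853.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11**, 49–58.

Hall, W. J. and Wellner, J. A. (1981). Mean residual life. In *Statistics and Related Topics*, 169–184. North-Holland, Amsterdam.

Johnson, B. A. (2009). On lasso for censored data. *Electron. J. Statist.* **3**, 485–506.

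Lai, T. L. and Ying, Z. (1991). Large sample theory of a modified Buckley-James estimator for regression analysis with censored data. *Ann. Statist.* **19**, 1370–1402.

Li, Y., Dicker, L. and Zhao, S. D. (2014). The Dantzig selector for censored linear regression models. *Statist. Sinica* **24**, 251–268.

Ritov, Y. (1990). Estimation in a linear regression model with censored data. *Ann. Statist.* **18**, 303–328.

Satten, G. A., Li, M., Zhao, N. and Strawderman, R. L. (2026). R-estimation with right-censored data. arXiv:2601.06685.

Ying, Z. (1993). A large sample study of rank estimation for censored regression data. *Ann. Statist.* **21**, 76–99.
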